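# Optimal Convergence Orders for Decentralized Optimization over Tree Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how fast neighbor-to-neighbor communication can solve a non-convex optimization problem over a tree near a regular minimizer. The multi-sweep method of Jiang, Kouzoupis, Yin, Diehl and Houska exchanges second order upper models of value functions and converges quadratically per sweep of $2(N-1)$ messages, where $N$ is the number of nodes. We find the exact convergence order for every communication schedule and for models of any order $q\ge2$, which need not be upper bounds. A schedule based on local rules raises the order per $2(N-1)$ messages to $q^{2(N-1)/(2(N-1)-\Delta)}$, where $\Delta$ is the diameter. For quadratic models, this exceeds two on every tree and equals four on paths. We also prove matching lower bounds for all randomized protocols with polylogarithmic message length and run-time. Accuracy $\delta$ costs $(2N-2-\Delta+o(1))\log_q\ln(1/\delta)$ messages in the worst case, and the least possible run-time is $(\Delta+o(1))\log_q\ln(1/\delta)$.

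## 1 Introduction

Optimal control problems, scenario trees and radial power grids lead to optimization problems whose coupling graph is a tree. If the data are held by different agents, communication is often the main cost of solving them. Earlier work on this cost consists of fast algorithms and of lower bounds.

On the algorithmic side, Newton steps can be computed by message passing over a tree [2] or by finite-time consensus [3], and inexact consensus can retain superlinear rates [4]. Tensor methods that use $q$ derivatives have local order $q$ [5], and one iteration over a tree with $N$ nodes takes $2(N-1)$ messages. Min-sum algorithms with quadratic messages were proposed in [6], and recent message passing methods converge linearly on strongly convex problems over graphs with cycles [7]. Closest to this paper is the multi-sweep method of Jiang et al. [1]. Its main theorem states that backward-forward sweeps converge locally quadratically if the nodes exchange second order models that bound their value functions from above.

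Lower bounds of order $\log\log(1/\delta)$ are known for the number of calls to a second order oracle [8]. They do not apply to a node that knows its whole objective and may send anything. The communication bounds in [9,10] concern structured classes of algorithms or total numbers of bits, and do not identify a superlinear order.

We are not aware of a result that exceeds quadratic convergence per sweep with quadratic messages, or that says what the best order is. This paper gives both. Section 2 assigns to each node a *level* $\ell$ that depends only on the communication schedule. Section 3 shows that an initial error $\epsilon$ is reduced to $(K\epsilon)^{q^{\ell}}$ under arbitrary delays and losses, without the upper bound assumption of [1] (Theorem 3.1). Section 4 presents a schedule whose order exceeds $q$ on every tree (Theorem 4.1). Section 5 shows that no protocol with short messages improves on the exponent $q^\ell$ (Theorem 5.1), which determines the leading constants of the message and time complexity.

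Several ideas are borrowed. The value function models are those of [1]. Levels were used by Varghese and Lynch [11] for coordinated attack, and they correspond to the depth in epistemic gossip. Cooper et al. [12] showed that depth $L$ requires $(L+1)(N-1)$ one-way messages and that passes back and forth along a Hamiltonian path attain this number. Proposition 2.1 below gives the exact number for every tree. Our lower bound combines hidden bump functions, a standard device of information-based complexity [13], with the pointer chasing argument of [14,15].

### Notation and Preliminaries

Throughout, $q\ge2$ is an integer. We use the Euclidean norm and the induced norms of multilinear maps, and $B(x,r)$ is a closed ball. A function is of class $C^{q,1}$ if its $q$-th derivative exists and is Lipschitz continuous. For a distribution on a finite set, $\mathrm{TV}(\cdot)$ denotes its total variation distance from the uniform distribution.

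**Lemma 1.1.** *Let $\xi_1,\dots,\xi_M$ be independent and uniform on a finite set, and let $E$ be an event of positive probability. Then*
$$\frac1M\sum_{j=1}^M \mathrm{TV}\big(\mathrm{law}(\xi_j\mid E)\big)\le\sqrt{\frac{\ln(1/\Pr E)}{2M}}.$$

*Proof.* Conditioning on $E$ multiplies probabilities by at most $1/\Pr E$, so it lowers the joint entropy by at most $\ln(1/\Pr E)$. By subadditivity, the entropy deficits of the $\xi_j$ sum to at most this number. Pinsker's inequality [16] bounds each distance by the square root of half the deficit, and Jensen's inequality finishes the proof. ∎

## 2 Optimization over tree graphs

This section introduces the problem class and measures the progress that a communication schedule allows.

### 2.1 Tree graphs

Let $(\mathcal N,\mathcal E)$ be a tree with nodes $1,\dots,N$, where $N\ge2$ and $\mathcal E$ contains both orientations of each edge. We write $\mathcal N_i$ for the neighbors of $i$, $\Delta$ for the diameter, and
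$$P=2(N-1)-\Delta\ \ge\ N-1 .$$
For $(i,k)\in\mathcal E$, let $\mathcal T_{i,k}$ be the set of nodes on the side of $i$ when this edge is removed. The *height*
$$h_{i,k}=1+\max_{j\in\mathcal N_i\setminus\{k\}}h_{j,i},\qquad \max\varnothing=0,$$
is the largest distance from $k$ to a node of $\mathcal T_{i,k}$. In particular, $1\le h_{i,k}\le\Delta$.

### 2.2 Tree-structured optimization problems

As in [1], we consider
$$\min_x\ \sum_{i\in\mathcal N}F_i(x_i)\quad\text{s.t.}\quad S_{i,j}x_i=S_{j,i}x_j\ \text{ for all }(i,j)\in\mathcal E, \tag{2.1}$$
where only node $i$ knows $F_i$.

**Assumption 2.1.** The point $x^\star$ is a local minimizer of (2.1), each $F_i$ is of class $C^{q,1}$ near $x_i^\star$, and each $S_{i,j}$ has full row rank. There is $\mu>0$ such that $\sum_i v_i^\top\nabla^2F_i(x_i^\star)v_i\ge2\mu\sum_i\|v_i\|^2$ for all $v$ satisfying the constraints of (2.1).

The individual $F_i$ need not be convex near $x_i^\star$. The rank condition is implicit in [1], where finite models must dominate value functions that are infinite outside the range of $S_{i,j}$.

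Put $p^\star_{i,j}=p^\star_{j,i}=S_{i,j}x_i^\star$. Since the constraints are linear, there are multipliers $g_{j,i}=-g_{i,j}$ with
$$\nabla F_i(x_i^\star)+\sum_{j\in\mathcal N_i}S_{i,j}^\top g_{j,i}=0. \tag{2.2}$$
We define symmetric matrices recursively by
$$Q_{i,k}=\nabla^2F_i(x_i^\star)+\sum_{j\in\mathcal N_i\setminus\{k\}}S_{i,j}^\top H_{j,i}S_{i,j},\qquad p^\top H_{i,k}\,p=\min_{S_{i,k}v=p}v^\top Q_{i,k}v,$$
and let $Q_i$ be the first expression with the sum taken over all of $\mathcal N_i$.

**Lemma 2.1.** *These matrices are well defined. Moreover, $Q_i\succeq2\mu I$, and $Q_{i,k}\succeq2\mu I$ on $\ker S_{i,k}$.*

*Proof.* We show by induction on $h_{i,k}$ that $p^\top H_{i,k}p$ is the attained minimum of $\sum_{u\in\mathcal T_{i,k}}v_u^\top\nabla^2F_u(x^\star_u)v_u$, subject to $S_{i,k}v_i=p$ and the constraints inside $\mathcal T_{i,k}$.

By the induction hypothesis, $v_i^\top Q_{i,k}v_i$ is the minimum of this sum for fixed $v_i$. If $S_{i,k}v_i=0$, a minimizer extended by zero satisfies all constraints of (2.1), so $v_i^\top Q_{i,k}v_i\ge2\mu\|v_i\|^2$. As $S_{i,k}$ is onto, $H_{i,k}$ exists and has the stated property. Likewise, $v_i^\top Q_iv_i$ is the minimum of the sum over the whole tree for fixed $v_i$, which gives $Q_i\succeq 2\mu I$. ∎

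### 2.3 Communication schedules

An *event* is a pair $(i,t)$ of a node and a time $t\in\{0,1,\dots\}$. In an event, the node receives messages, computes, and may send one message to each neighbor. A message arrives at a later time or is lost. A *schedule* lists the edges, sending times and arrival times of all messages. Time serves only the analysis, and our algorithms need no clock.

The *causal past* of $(i,t)$ is the smallest set that contains $(i,t)$ and, with each event, contains the earlier events of the same node and the sending events of the messages received in it. Let $\theta_{u,i}(t)$ be the time of the last event of $u$ in this set, or $-\infty$ if there is none.

**Definition 2.1.** With $\ell_u(-\infty)=-1$, the *level* of node $i$ at time $t$ is
$$\ell_i(t)=1+\min_{u\ne i}\ell_u(\theta_{u,i}(t)). \tag{2.3}$$
A message sent over $(i,k)$ at time $t$ has level $\ell_{i,k}(t)=\min_{u\in\mathcal T_{i,k}}\ell_u(\theta_{u,i}(t))$.

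Thus all nodes start at level $0$. A node reaches level $m+1$ once it has heard, possibly indirectly, from every other node at level at least $m$.

Among the messages that $i$ has received from $j$ up to time $t$, we call the one sent last the *stored* message. Its level is denoted by $a_{j,i}(t)$, with $a_{j,i}(t)=-1$ if there is none. If it was sent at time $s$, then
$$\theta_{u,i}(t)=\theta_{u,j}(s)\quad\text{for all }u\in\mathcal T_{j,i}, \tag{2.4}$$
because every chain of messages from $u$ to $i$ crosses $(j,i)$.

**Lemma 2.2.** *All levels are nondecreasing in time. If $(u,s)$ lies in the causal past of $(i,t)$, then $\ell_u(s)\le\ell_i(t)$. Moreover,*
$$\ell_i(t)=1+\min_{j\in\mathcal N_i}a_{j,i}(t),\qquad \ell_{i,k}(t)=\min\Big\{\ell_i(t),\min_{j\in\mathcal N_i\setminus\{k\}}a_{j,i}(t)\Big\}. \tag{2.5}$$

*Proof.* The functions $\theta_{u,i}$ are nondecreasing, so the first claim follows by induction on time. For the second, every node $v$ satisfies $\theta_{v,i}(t)\ge\theta_{v,u}(s)$ and $\ell_v(\theta_{v,u}(s))\ge\ell_u(s)-1$. Now apply (2.3). Finally, (2.4) gives $a_{j,i}(t)=\min_{u\in\mathcal T_{j,i}}\ell_u(\theta_{u,i}(t))$, and the sets $\mathcal T_{j,i}$, $j\in\mathcal N_i$, partition $\mathcal N\setminus\{i\}$. ∎

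### 2.4 Run-time considerations

**Proposition 2.1.** *If all nodes have level at least $L\ge1$ at time $T$, then $T\ge\Delta L$ and at least $PL+\Delta$ messages have been delivered. Each bound is attained by some schedule.*

*Proof.* Let $u,v$ be the ends of a longest path. If $\ell_u(t)\ge m\ge1$, then $t\ge\Delta$ and $\ell_v(t-\Delta)\ge m-1$. Alternating between $u$ and $v$ gives $T\ge\Delta L$. Conversely, if every node sends to all neighbors at every time with unit delay, induction gives $\ell_i(t)\ge\lfloor t/\Delta\rfloor$.

To count messages, let $t_e^m$ be the first time at which $a_e\ge m$, for $e\in\mathcal E$ and $0\le m\le L-1$. By (2.5), it is at most $T$, and a message arrives over $e$ at this time. For $0\le m\le L-2$, put $J_m=\{e: t_e^m=t_e^{m+1}\}$. Counting distinct arrival times on each edge, at least
$$2(N-1)L-\sum_{m=0}^{L-2}|J_m|$$
messages are delivered. It suffices to show that $|J_m|\le\Delta$.

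Write $\bar e$ for the reverse of $e$, and $e\preceq f$ if some simple directed path has first edge $e$ and last edge $f$. The recursion (2.5) implies
$$e\preceq f\ \Rightarrow\ t_e^m\le t_f^m,\qquad\qquad t_e^m<t_{\bar e}^{m+1}.$$
If $e$ and $f$ are incomparable, then $\bar e\preceq f$ or $e\preceq\bar f$. In the first case, $t_e^m<t_{\bar e}^{m+1}\le t_f^{m+1}$. In the second, $t_e^m\le t_{\bar f}^m<t_f^{m+1}$. By symmetry, also $t_f^m<t_e^{m+1}$. If both edges belonged to $J_m$, we would get $t_e^m<t_f^m<t_e^m$. Hence $J_m$ is totally ordered and lies on one directed path, so $|J_m|\le\Delta$.

A schedule attaining the message bound is given in Remark 4.1. ∎

## 3 Asynchronous multi-sweep method

Node $i$ starts from a guess $x_i^0$ and works in the ball $X_i=B(x_i^0,\rho)$, which makes its minimizations local. From the stored models $W_{j,i}$ it forms the problem
$$\min_{x_i\in X_i}\ F_i(x_i)+\sum_{j\in\mathcal N_i}W_{j,i}(S_{i,j}x_i) \tag{3.1}$$
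and the value functions
$$\Omega_{i,k}(p)=\min_{x_i\in X_i,\ S_{i,k}x_i=p}\ F_i(x_i)+\sum_{j\in\mathcal N_i\setminus\{k\}}W_{j,i}(S_{i,j}x_i). \tag{3.2}$$

> **Algorithm 1: Multi-sweep method on an arbitrary schedule**
>
> **Initialization of node $i$:** Set $y_i=x_i^0$ and mark all $W_{j,i}$ as empty.
>
> **In each event of node $i$:**
> 1. Let $W_{j,i}$ be the stored message from $j$, identified by a sequence number.
> 2. If no $W_{j,i}$ is empty, let $y_i$ be the minimizer of (3.1).
> 3. For each neighbor $k$ that the schedule addresses, send an empty message if some $W_{j,i}$ with $j\neq k$ is empty. Otherwise, send an admissible model of $\Omega_{i,k}$.

By (2.5), a message is empty exactly when its level is $-1$, and (3.1) is solved exactly when $\ell_i(t)\ge1$.

### 3.1 Construction of model functions

**Definition 3.1.** Fix $\sigma,\eta\ge0$. A function $W$ is an *admissible model* of $\Omega_{i,k}$ if $\nabla^qW$ is Lipschitz with constant $\sigma$ and there is an expansion point $\hat p$ with
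$$\|\hat p-S_{i,k}y_i\|\le\eta,\qquad\|\nabla^mW(\hat p)-\nabla^m\Omega_{i,k}(\hat p)\|\le\eta\quad(1\le m\le q).$$

The Taylor polynomial of degree $q$ is admissible with $\sigma=\eta=0$, and $\eta>0$ allows for rounding. For $q=2$, the cubically regularized models of [1] are admissible if their regularization weights are bounded. No inequality between $W$ and $\Omega_{i,k}$ is required.

Both algorithms of [1] are thus instances of Algorithm 1 with local minimization. The points that they compute from their initial models play the role of the $x_i^0$.

### 3.2 Error propagation and convergence

We call a model $W$ on the edge $(j,i)$ *$(\alpha,\beta,\Gamma)$-accurate* if $\nabla^qW$ is Lipschitz with constant $\sigma$ and, at $p^\star=p^\star_{j,i}$,
$$\|\nabla W(p^\star)-g_{j,i}\|\le\alpha,\quad\|\nabla^2W(p^\star)-H_{j,i}\|\le\beta,\quad\|\nabla^mW(p^\star)\|\le\Gamma\ \ (2\le m\le q).$$
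The following lemma is proved in Appendix A.

**Lemma 3.1.** *For every $\Gamma\ge1$ there is $C=C(\Gamma)\ge\Gamma$ such that the following holds whenever $\rho\le1/C$, $\|x_i^0-x_i^\star\|\le\rho/2$ and $0\le\alpha,\beta,\zeta,\eta\le\rho/C$.*

1. *If all $W_{j,i}$ are $(\alpha,\beta,\Gamma)$-accurate, then (3.1) is strongly convex and $\|y_i-x_i^\star\|\le C\alpha$.*
2. *If all $W_{j,i}$ with $j\ne k$ are $(\alpha,\beta,\Gamma)$-accurate and $\|\hat p-p^\star_{i,k}\|\le\zeta$, then $\Omega_{i,k}$ is of class $C^{q,1}$ near $\hat p$. Every admissible model with expansion point $\hat p$ is $\big(C(\alpha+\zeta^q+\eta),\ C(\alpha+\beta+\zeta+\eta),\ C\big)$-accurate.*

Gradient errors are passed on linearly, but only to edges of greater height, so they cannot circulate. The model received from $k$ affects the reply to $k$ only through the expansion point, whose error enters with the power $q$. This leads to our first main result, in which $e_i(t)=\|y_i(t)-x_i^\star\|$.

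**Theorem 3.1.** *Let Assumption 2.1 hold. There are $K\ge1$ and $\bar\rho>0$, and for each $\rho\in(0,\bar\rho]$ a number $\bar\epsilon\in(0,1/(2K)]$, with the following property. If $\|x_i^0-x_i^\star\|\le\epsilon\le\bar\epsilon$ for all $i$ and $\eta\le\bar\epsilon$, then Algorithm 1 is well defined on every schedule, and*
$$e_i(t)\le K\Big(\max_{u\ne i}e_u(\theta_{u,i}(t))^q+\eta\Big)\quad\text{whenever }\ell_i(t)\ge1, \tag{3.3}$$
$$e_i(t)\le K^{-1}(K\epsilon)^{q^{\ell_i(t)}}+K\eta\quad\text{for all }i,t. \tag{3.4}$$

The constants depend only on $N,q,\sigma,\mu$, on the norms of the $S_{i,j}$ and their pseudoinverses, and on the neighborhood radius and derivative bounds in Assumption 2.1. In addition, $\bar\epsilon$ depends on $\rho$. None of them depends on the schedule or the dimensions.

*Proof.* Put $\Gamma_0=1$ and $\Gamma_h=C(\Gamma_{h-1})$, and set
$$A=3\Gamma_{\Delta+1},\quad\bar\rho=1/A,\quad\bar S=1+\max\|S_{i,j}\|,\quad K_0=(2\bar S)^qA^{\Delta+1},\quad K=2^qK_0 .$$
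For $E\ge0$, define $\zeta(E)=\bar SE+\eta$ and $\alpha(E)=\zeta(E)^q+\eta$. Let $\beta=\zeta(\epsilon+K\eta)+\eta$. Choose $\bar\epsilon\le\min\{\rho/2,1/(2K)\}$ so small that
$$A^{\Delta+1}\beta\le\rho\quad\text{and}\quad(2K\eta)^q\le\eta$$
for all $\epsilon,\eta\le\bar\epsilon$. For $E\le\epsilon+K\eta$ we then have $\alpha(E)\le\zeta(E)+\eta\le\beta$. Hence the smallness conditions of Lemma 3.1 hold in each application below. The numbers $\epsilon_m=K^{-1}(K\epsilon)^{q^m}$ are nonincreasing and satisfy $\epsilon_0=\epsilon$ and $K\epsilon_m^q\le\epsilon_{m+1}$.

We prove (3.3), (3.4) and the following claim together, by induction on $t$.

> (∗) A nonempty message sent at time $t$ over an edge $(i,k)$ of height $h$ is $(A^h\alpha(E),A^h\beta,\Gamma_h)$-accurate, where $E=\max_{u\in\mathcal T_{i,k}}e_u(\theta_{u,i}(t))$.

Consider an event $(i,t)$. If $\ell_i(t)=0$, then $y_i(t)=x_i^0$ and (3.4) holds. Otherwise, put $m=\ell_i(t)-1$ and $E=\max_{u\ne i}e_u(\theta_{u,i}(t))$. By (2.3) and the induction hypothesis, $E\le\epsilon_m+K\eta$. By (2.4) and (∗), all stored models are $(A^\Delta\alpha(E),A^\Delta\beta,\Gamma_\Delta)$-accurate. The first part of Lemma 3.1 gives
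$$e_i(t)\le A^{\Delta+1}\alpha(E)\le K_0(E^q+\eta)\le K_0(2^q\epsilon_m^q+2\eta)\le\epsilon_{m+1}+K\eta .$$
This proves (3.3) and (3.4).

Now consider a message as in (∗), with the value of $E$ defined there. By (3.4), $E\le\epsilon+K\eta$. The models entering (3.2) came over edges of height at most $h-1$. By (2.4) and (∗), they are $(A^{h-1}\alpha(E),A^{h-1}\beta,\Gamma_{h-1})$-accurate. Since $e_i(t)\le E$, the expansion point lies within $\zeta(E)$ of $p^\star_{i,k}$. The second part of Lemma 3.1 shows that the message is
$$\big(2\Gamma_hA^{h-1}\alpha(E),\ 3\Gamma_hA^{h-1}\beta,\ \Gamma_h\big)\text{-accurate},$$
and (∗) follows from $3\Gamma_h\le A$. ∎

**Remark 3.1.** The theorem in [1] states its closeness condition for the leaves only. A condition on the other nodes cannot be avoided. If an interior node has an uncoupled variable with two wells of equal depth, two regular minimizers agree at all leaves.

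**Corollary 3.1.** *In the setting of Theorem 3.1, let $\eta=0$.*

1. *If every edge in $\mathcal E$ delivers infinitely many messages, all $y_i(t)$ converge to $x_i^\star$, whatever the delays.*
2. *Both algorithms of [1] converge with order at least $q$ per sweep.*
3. *On a path rooted at one end, the first algorithm of [1] converges with order at least $q^2$ per sweep.*

*Proof.* In the first case, every node hears from every other node again after any given time, so all levels tend to infinity.

In the algorithms of [1], the $m$-th message over $(i,k)$ is sent after $m$ messages have arrived from each other neighbor of $i$, and $m-1$ from $k$. By (2.5) and induction, it has level at least $m-1$. So all nodes have level at least $m$ after $m$ sweeps.

On a path rooted at one end, each half sweep is a single chain of messages through all nodes. By Lemma 2.2 and (2.3), it ends at least one level higher than it starts. So all levels are at least $2m-1$ after $m$ sweeps. ∎

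The exponent in (3.4) is exact on every schedule, even for one fixed polynomial problem.

**Example 3.1.** Take scalar variables, $S_{i,j}=1$, $F_i'(x)=x+(-x)^q$, $x^\star=0$ and $x_i^0=\epsilon$, and use exact Taylor models. The derivative of the Taylor polynomial of $F_u$ at $y_u$ is $F_u'(x)-(y_u-x)^q$. Hence, at a positive level, the objective of (3.1) has the derivative
$$\varphi(x)=N\big(x+(-x)^q\big)-\sum_{u\ne i}(y_u-x)^q,\qquad y_u=y_u(\theta_{u,i}(t)).$$
Suppose that $0<y_u\le\epsilon$ for all $u\neq i$, and let $\bar y$ be the largest of these numbers. For small $\epsilon$,
$$\varphi(\bar y^q)\ge\bar y^q-N\bar y^{q^2}>0,\qquad\varphi\big(\bar y^q/(2N)\big)\le-\bar y^q/2+o(\bar y^q)<0 .$$
Thus $\bar y^q/(2N)\le y_i(t)\le\bar y^q$, and induction with (2.3) gives
$$2N\big(\epsilon/(2N)\big)^{q^{\ell_i(t)}}\le y_i(t)\le\epsilon^{q^{\ell_i(t)}} .$$

In the first algorithm of [1], a leaf hears from another leaf only once per sweep, and what it hears was sent at the start of that sweep. If the rooted tree has two leaves, their levels are therefore at most $m$ after $m$ sweeps, and the order is exactly $q$. A higher order requires a different schedule.

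## 4 Alternating multi-sweep method

The idea is to move the root between the ends of a longest path. A message on this path then serves as the forward message of one sweep and as the backward message of the next. Algorithm 2 implements this with a token, and no node needs to know the topology.

> **Algorithm 2: Alternating multi-sweep method**
>
> All nodes run Algorithm 1. A message over $(i,k)$ also carries the height $h_{i,k}$.
>
> **Initialization:** Run one backward sweep toward an arbitrary node. This node takes the token and calls Visit(none, true).
>
> **Visit($\pi$, final) at node $i$:**
> 1. Sort the neighbors $j\ne\pi$ by increasing $h_{j,i}$.
> 2. For each $j$ in this order, send a model and the token to $j$.
>    - If final is true and $j$ is last, then $j$ calls Visit($i$, true) and the present call ends.
>    - Otherwise, $j$ calls Visit($i$, false) and $i$ waits for the token.
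> 3. If final is false, send a model and the token back to $\pi$. If final is true and $i$ has no neighbor other than $\pi$, call Visit(none, true).

Each call Visit(none, true) starts a *pass*. A pass is a depth-first traversal that enters the deepest branch last and omits the final return. The heights needed in the first pass are known from the initialization, and after that pass all heights are known.

**Theorem 4.1.** *In the setting of Theorem 3.1, once Algorithm 2 has delivered $m$ messages, every node satisfies*
$$\|y_i-x_i^\star\|\le K^{-1}(K\epsilon)^{q^{\,m/P-3}}+K\eta .$$
*For $\eta=0$, its R-order per $2(N-1)$ messages is therefore at least*
$$q^{\frac{2(N-1)}{2(N-1)-\Delta}}\ >\ q .$$

*Proof.* A pass from a node $r$ visits all nodes and ends at a node $r'$ that is farthest from $r$. It crosses the edges between $r$ and $r'$ once and all other edges twice. In a tree, a node that is farthest from some node is an end of a longest path [17]. Hence the first pass uses at most $2(N-1)$ messages, and each later pass uses exactly $P$.

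The first pass starts at level at least $1$. If a pass starts at level at least $L$, then by Lemma 2.2 every node has level at least $L$ when it is visited. All these visits lie in the causal past of the end of the pass. By (2.3), the next pass starts at level at least $L+1$.

All nodes thus have level at least $L$ after $3(N-1)+(L-1)P\le(L+2)P$ messages. After $m$ messages, all levels are at least $m/P-3$, and (3.4) applies. ∎

**Remark 4.1.** Start at an end of a longest path and replace the $L$-th pass by a forward sweep. Then all nodes reach level $L$ with $2(N-1)+(L-1)P=PL+\Delta$ messages, which completes the proof of Proposition 2.1.

**Example 4.1.** The IEEE 33-bus network used in [1] has $N=33$ and $\Delta=20$. A sweep takes $64$ messages and a pass takes $44$. With quadratic models, the guaranteed order per $64$ messages rises from $2$ to $2^{16/11}\approx2.74$.

Algorithm 2 is sequential, so it saves messages rather than time. The best run-time is obtained by letting every node send at every step.

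## 5 Lower bounds for general protocols

This section shows that other messages or other local computations cannot do better. Let $\mathcal F_{n,\epsilon}$ be the class of problems (2.1) with $S_{i,j}=I_n$ and $F_i\in C^\infty(\mathbb R^n)$ such that
$$\tfrac12I\preceq\nabla^2F_i\preceq\tfrac32I,\quad\|\nabla^jF_i\|\le1\ \ (3\le j\le q+1),\quad\|x^\star\|\le\epsilon,\quad\|\nabla F_i(x^\star)\|\le2N.$$
Here $x^\star\in\mathbb R^n$ is the common value of the $x_i^\star$. With $x_i^0=0$, Theorem 3.1 holds on this class with constants independent of $n$.

In a *protocol*, node $i$ knows the tree, the time, a shared random seed and the whole function $F_i$. At each time $t\le T$, it outputs a point $y_i(t)$ and decides for each neighbor whether to send a string of at most $b$ bits. These actions are arbitrary measurable functions of its knowledge and of the messages it has received. The delays are arbitrary but fixed in advance. The schedule may depend on the data, so silence can carry information. Levels refer to the schedule that actually occurs.

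**Theorem 5.1.** *There is $c_0>0$, depending only on $N$ and $q$, with the following property. Let $n,b,T,L\ge1$ be integers and $0<\epsilon\le1$, and put*
$$\Lambda=10(N+L+T+b),\qquad c=c_0\Lambda^{-24N^2L/n}.$$
*For every protocol there is a problem in $\mathcal F_{n,\epsilon}$ on which, with probability at least $0.99$,*
$$\|y_i(t)-x^\star\|>(c\epsilon)^{q^{\ell_i(t)}}$$
*holds simultaneously for all events with $t\le T$ and $\ell_i(t)<L$.*

The proof encodes a sequence of pointers in the minimizer and then shows that each level reveals at most one of them.

### 5.1 Construction of hard problems

Put $M=\Lambda^{12NL}$ and $\gamma=M^{-1/n}/8$. By comparing volumes, a maximal $8\gamma$-separated subset of the unit ball has at least $M$ points. Let $\mathcal A$ consist of $M$ of them. For $z\in\mathcal A^N$, put $v(z)=\sum_{u}\gamma^{u-1}z_u$. Then $\|v(z)\|\le8/7$. If $z\ne z'$ first differ at position $u$, then
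$$\|v(z)-v(z')\|\ge\gamma^{u-1}\Big(8\gamma-\frac{2\gamma}{1-\gamma}\Big)\ge5\gamma^N. \tag{5.1}$$

Fix a smooth function $\chi$ that equals $1$ on $(-\infty,1/4]$ and $0$ on $[1,\infty)$. For $\|a\|\le1$, the derivatives of $x\mapsto\chi(\|x\|^2)a^\top x$ up to order $q+1$ are bounded by some $C_q\ge1$ that is independent of $n$. Set $\kappa=1/(2NC_q)\le1/4$ and
$$\omega_0=\epsilon/2,\qquad r_k=\gamma^N\omega_{k-1},\qquad\omega_k=\kappa r_k^q\quad(k\ge1).$$

To each word $w$ of length $|w|\le L$ over the alphabet $\mathcal A^N$ we attach a center, by
$$\bar x_\varnothing=0,\qquad\bar x_{wz}=\bar x_w+\omega_{|w|}v(z).$$
For nonempty $w$, let $D_w=B(\bar x_w,r_{|w|})$. If $|w|=k\ge1$, then $\frac87\omega_k+r_{k+1}<2\omega_k\le r_k/2$. So $D_{wz}$ lies in the interior of $B(\bar x_w,r_k/2)$. Together with (5.1), this shows that distinct words of length $k$ have centers at least $5r_k$ apart. Consequently, the shells $r_{|w|}/2\le\|x-\bar x_w\|\le r_{|w|}$ are pairwise disjoint.

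Each node $u$ receives a *table* $\xi_u$ that assigns an element of $\mathcal A$ to every word of length less than $L$. Its objective is
$$F_u(x)=\tfrac12\|x\|^2-N\gamma^{u-1}\sum_{|w|<L}\omega_{|w|}\,\chi_w(x)\,\xi_u(w)^\top(x-\bar x_w),$$
where $\chi_\varnothing=1$, and $\chi_w(x)=\chi(\|x-\bar x_w\|^2/r_{|w|}^2)$ for nonempty $w$. The tables determine a sequence of words,
$$w_0=\varnothing,\qquad z_k=(\xi_1(w_k),\dots,\xi_N(w_k)),\qquad w_{k+1}=w_kz_k .$$

**Lemma 5.1.** *The problem belongs to $\mathcal F_{n,\epsilon}$, and $x^\star=\bar x_{w_L}$. If $m<L$ and $\|y-x^\star\|\le(c\epsilon)^{q^m}$, where $c_0=\kappa64^{-N}/2$, then $\bar x_{w_{m+1}}$ is the unique center of a word of length $m+1$ nearest to $y$.*

*Proof.* The term of the empty word is linear. For $2\le j\le q+1$, the $j$-th derivative of the term of a word of length $k\ge1$ vanishes outside its shell. On the shell it is bounded by
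$$NC_q\omega_kr_k^{1-j}=\tfrac12r_k^{q+1-j}\le\tfrac12 .$$
Since the shells are disjoint, the bounds on the derivatives of order at least two follow.

Near $\bar x_{w_L}$, we have $\chi_w=1$ for $w=w_0,\dots,w_{L-1}$, and $\chi_w=0$ for all other words of length less than $L$. Hence
$$\nabla F_u(\bar x_{w_L})=\bar x_{w_L}-N\gamma^{u-1}\sum_{k<L}\omega_k\xi_u(w_k).$$
These vectors sum to zero, so $x^\star=\bar x_{w_L}$ by convexity. We have $\|x^\star\|\le\frac87\omega_0+r_1/2\le\epsilon$ and $\sum_k\omega_k\le\epsilon$, which also gives $\|\nabla F_u(x^\star)\|\le2N$.

With $g=\kappa\gamma^N\le1$, the recursion $r_{k+1}=gr_k^q$ implies $gr_{k+1}\ge(gr_k)^q$. Since $gr_1=c\epsilon$, we get $r_{m+1}\ge(c\epsilon)^{q^m}$. The point $y$ is therefore within $\frac32r_{m+1}$ of $\bar x_{w_{m+1}}$, and at least $\frac72r_{m+1}$ from all other centers of words of that length. ∎

### 5.2 Information bounds and optimality

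We call an event $(i,t)$ *premature* if $t\le T$, its level $m=\ell_i(t)$ is less than $L$, and $\bar x_{w_{m+1}}$ is the unique center of a word of length $m+1$ nearest to $y_i(t)$.

**Lemma 5.2.** *Fix the seed, and let all table entries be independent and uniform on $\mathcal A$. A premature event occurs with probability at most $\Lambda^{-2}$.*

*Proof.* **Step 1: Patterns.** Consider an event $(i_{m+1},t_{m+1})$ of level $m<L$. For $k=m,\dots,0$, equation (2.3) lets us choose $i_k\ne i_{k+1}$ such that $t_k=\theta_{i_k,i_{k+1}}(t_{k+1})$ satisfies $\ell_{i_k}(t_k)=k-1$. In particular, $t_0=-\infty$.

Let $\mathcal C_k$ be the causal past of $(i_{k+1},t_{k+1})$, and put $\mathcal C_{-1}=\varnothing$. These sets have the following properties:

- They are nested, and each contains an initial segment of the events of each node.
- The set $\mathcal C_k\setminus\mathcal C_{k-1}$ contains no event of node $i_k$.
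- The last event of $i_{m+1}$ in $\mathcal C_m$ is the one we started from.

We call $(m,i_0,\dots,i_{m+1},\mathcal C_0,\dots,\mathcal C_m)$ a *pattern* of this event. Over all possible runs, the number of patterns is at most
$$L\,N^{L+1}(T+2)^{NL}\le\Lambda^{3NL}.$$

**Step 2: Simulation.** Fix a pattern. For arbitrary tables, we let the nodes write on a public board in stages $k=0,\dots,m$. Stage $k$ has three parts.

1. If $k\ge1$, node $i_{k-1}$ writes $\xi_{i_{k-1}}(w_{k-1})$. The board now determines $w_k$.
2. The events of $\mathcal C_k\setminus\mathcal C_{k-1}$ are simulated in order of time. The acting node treats as received those messages on the board that are addressed to it and due by then. For each neighbor, it writes its outgoing message or a blank. On histories that cannot occur in a real run, it acts in some fixed way.
3. Every node $u\ne i_k$ writes $\xi_u(w_k)$.

Suppose that the real run has an event with this pattern. Then each $\mathcal C_k$ contains the sending event of every message received in it. By induction along the simulation, all simulated actions agree with the real ones, including the output at that event.

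Let $\mathcal B_k$ be the board after stage $k$. Each entry has a predetermined writer and is a function of that writer's table and the earlier entries. So the tables that lead to a given value of $\mathcal B_k$ form a product set, and the tables are conditionally independent given $\mathcal B_k$. Node $i_k$ writes nothing in stage $k$. Therefore its table has the same conditional law given $\mathcal B_k$ as given $\mathcal B_{k-1}$, where $\mathcal B_{-1}$ is the empty board.

The logarithm of the number of possible values of each $\mathcal B_k$ is at most
$$2N(T+1)(b+1)+NL\ln M\le2\Lambda^5. \tag{5.2}$$

**Step 3: The missing pointer is nearly uniform.** Put
$$\pi_k=\xi_{i_k}(w_k),\qquad\tau_k=\mathbb E\,\mathrm{TV}\big(\mathrm{law}(\pi_k\mid\mathcal B_k)\big).$$
Then $\tau_0=0$. Let $k\ge1$, and let $B$ be a value of $\mathcal B_{k-1}$. For $a\in\mathcal A$, let $w(B,a)$ be the word $w_k$ that results if $\pi_{k-1}=a$. These $M$ words are distinct. Define
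$$\phi(B,a)=\mathrm{TV}\Big(\mathrm{law}\big(\xi_{i_k}(w(B,a))\mid\mathcal B_{k-1}=B\big)\Big)\in[0,1].$$
Step 2 gives $\tau_k=\mathbb E\,\phi(\mathcal B_{k-1},\pi_{k-1})$. Replacing $\pi_{k-1}$ by an independent uniform element changes this expectation by at most $\tau_{k-1}$.

By (5.2), the entropy of $\mathcal B_{k-1}$ is at most $2\Lambda^5$. Lemma 1.1 and Jensen's inequality thus yield
$$\tau_k\le\tau_{k-1}+\mathbb E\,\frac1M\sum_{a\in\mathcal A}\phi(\mathcal B_{k-1},a)\le\tau_{k-1}+\Lambda^{5/2}M^{-1/2}.$$

**Step 4: Union bound.** The simulated output is a function of $\mathcal B_m$ and the table of $i_{m+1}\ne i_m$. Given $\mathcal B_m$, it is independent of $\pi_m$. So any guess of $\pi_m$ derived from it is correct with probability at most
$$1/M+\tau_m\le1/M+L\Lambda^{5/2}M^{-1/2}\le\Lambda^{4-6NL}.$$
A premature event with the fixed pattern yields a correct guess, because $w_{m+1}$ contains $\pi_m$. Summing over all patterns gives the bound $\Lambda^{4-3NL}\le\Lambda^{-2}$. ∎

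*Proof of Theorem 5.1.* Average Lemma 5.2 over the seed. There is then a choice of tables for which a premature event has probability at most $\Lambda^{-2}<0.01$. By Lemma 5.1, every event that violates the asserted inequality is premature. ∎

We say that a protocol *reaches accuracy $\delta$* if, on every problem in $\mathcal F_{n,\epsilon}$, all outputs at time $T$ lie within $\delta$ of $x^\star$ with probability at least $1/2$.

**Corollary 5.1.** *Fix the tree, $q$, $n\ge1$, $\nu\ge2$ and a sufficiently small $\epsilon>0$, and let all delays be one. Put $\lambda=\log_q\ln(1/\delta)$ and let $\delta\to0$. Among the protocols with $b,T\le(\ln(1/\delta))^\nu$ that reach accuracy $\delta$:*

1. *The least worst-case number of messages lies between $P\lambda-O(\log\lambda)$ and $P\lambda+O(1)$.*
2. *The least run-time $T$ lies between $\Delta\lambda-O(\log\lambda)$ and $\Delta\lambda+O(1)$.*

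*Proof.* For the upper bounds, use Taylor models rounded so that $\eta=\delta/(2K)$. Their coefficients are bounded uniformly on the class, so a message needs $O(\ln(1/\delta))$ bits. By (3.4), level $\lceil\lambda\rceil+1$ suffices for small $\delta$. Algorithm 2 reaches this level with $P\lambda+O(1)$ messages. Sending at every step reaches it in time $\Delta\lambda+O(1)$.

For the lower bounds, apply Theorem 5.1 with $L=\lceil\lambda\rceil$. Then $\ln\Lambda=O(\lambda)$ and $\ln(1/(c\epsilon))=O(\lambda^2)$. With probability at least $0.49$, a run on the hard problem both succeeds and satisfies the conclusion of that theorem. In such a run, every node has
$$\ell_i(T)\ge L\qquad\text{or}\qquad q^{\ell_i(T)}\ln\frac1{c\epsilon}\ge\ln\frac1\delta .$$
In either case $\ell_i(T)\ge\lambda-O(\log\lambda)$, and Proposition 2.1 gives both bounds. ∎

## 6 Conclusions

The local convergence order of multi-sweep methods is governed by the levels of the communication schedule. Theorem 3.1 establishes this for models of any order, without upper bounds or synchronization. Algorithm 2 improves on quadratic convergence per sweep on every tree, using quadratic models only. Theorem 5.1 and Corollary 5.1 show that its message count has the best possible leading constant among protocols with polylogarithmic message length and run-time.

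As in [1], the convergence theorems are local. The lower bounds are worst-case statements for objectives with bounded derivatives up to order $q+1$, and smoother objectives allow a larger $q$ at the price of longer messages.

## Appendix A: Proof of Lemma 3.1

The constants in $O(\cdot)$ depend on $\Gamma$ and on the quantities listed after Theorem 3.1, but not on $C$ or $\rho$. We take $C$ large compared with all of them. Note that $B(x_i^\star,\rho/2)\subseteq X_i\subseteq B(x_i^\star,2\rho)$.

Let $G$ be the objective of (3.1) in the first part and that of (3.2) in the second. Let $Q$ be $Q_i$ or $Q_{i,k}$, respectively. By Taylor's theorem and the accuracy of the models, the derivatives of $G$ of orders $2,\dots,q$ are bounded and Lipschitz on $X_i$ with constants $O(1)$. In particular,
$$\nabla^2G(x)=Q+O(\beta+\|x-x_i^\star\|)=Q+O(1/C)\quad\text{on }X_i. \tag{A.1}$$

*First part.* Lemma 2.1 and (A.1) give $\nabla^2G\succeq\mu I$ on $X_i$, and (2.2) gives $\nabla G(x_i^\star)=O(\alpha)$. The minimizer is therefore unique. From $G(y_i)\le G(x_i^\star)$ we obtain $\|y_i-x_i^\star\|\le2\|\nabla G(x_i^\star)\|/\mu=O(\alpha)$.

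*Second part.* Write $S=S_{i,k}$, $p^\star=p^\star_{i,k}$ and $\Omega=\Omega_{i,k}$. Let $S^+$ be the pseudoinverse of $S$, and let the columns of $Z$ be an orthonormal basis of $\ker S$. Put
$$\tilde G(p,z)=G\big(x_i^\star+S^+(p-p^\star)+Zz\big).$$
If the kernel is trivial, all terms involving $z$ are absent.

Lemma 2.1 and (A.1) give $\tilde G_{zz}\succeq\mu I$ at all points corresponding to $X_i$. By (2.2), $\nabla G(x_i^\star)=S^\top g_{i,k}+O(\alpha)$. For $p\in U=B(p^\star,2\rho/C)$, the choice $z=0$ is feasible in (3.2), and $\tilde G_z(p,0)=O(\alpha+\|p-p^\star\|)$ because $SZ=0$. As in the first part, the minimizer is unique and satisfies
$$z(p)=O(\alpha+\|p-p^\star\|)=O(\rho/C).$$
It thus corresponds to an interior point of $X_i$, and $\tilde G_z(p,z(p))=0$. The implicit function theorem gives
$$z'=-\tilde G_{zz}^{-1}\tilde G_{zp},\qquad\nabla\Omega=\tilde G_p,\qquad\nabla^2\Omega=\tilde G_{pp}-\tilde G_{pz}\tilde G_{zz}^{-1}\tilde G_{zp},$$
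with the right-hand sides evaluated at $(p,z(p))$.

By repeated differentiation, $\nabla^m\Omega$ for $2\le m\le q$ is a polynomial expression in $\tilde G_{zz}^{-1}$ and the derivatives of $\tilde G$ of orders $2,\dots,m$. It is therefore bounded and Lipschitz on $U$ with constants $O(1)$.

Since $z(p^\star)=O(\alpha)$ and $SS^+=I$, we have $\nabla\Omega(p^\star)=g_{i,k}+O(\alpha)$. The same Schur complement formula, applied to $Q_{i,k}$, yields $H_{i,k}$. Hence (A.1) gives $\nabla^2\Omega(p^\star)=H_{i,k}+O(\alpha+\beta)$.

Finally, let $W$ be admissible and put $R=W-\Omega$. On $U$, the derivative $\nabla^qR$ is Lipschitz with constant $O(1)$, and the first $q$ derivatives of $R$ at $\hat p$ have norm at most $\eta$. Taylor's theorem gives
$$\nabla^mR(p^\star)=O(\eta+\zeta^{q+1-m})\qquad(1\le m\le q).$$
Adding these bounds to those for $\Omega$ proves the claim. ∎
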